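\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\Large\bfseries Insensitivity of fluctuations in stochastic networks with workloads of finite variance
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
We consider a stationary series of symmetric queues with Poisson input, whose workload distributions belong to a finite family with densities, unit means and finite variances. The rescaled departure times are shown to have asymptotically the same finite-dimensional distributions as for exponential workloads. In particular they have cube-root fluctuations and a Baik--Rains limit, with insensitive constants. A finite mean alone does not suffice. For such workloads we also show that, in any partially balanced processor-sharing network with finite mean transition rate, the variance of an additive functional of the occupancy is within a constant factor of its value for exponential workloads. The factor does not depend on the network.
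\end{quotation}

\section{Introduction}

In networks of symmetric queues, and more generally under partial balance, only the means of the workloads enter the stationary distribution of the occupancy (Kelly, 1979, Bonald and Prouti\`ere, 2002). Zachary (2007), developing an idea of Pechinkin, proved this directly for arbitrary workloads with finite means. Such results describe a network at one instant. Its joint law at several instants does depend on the workload distributions, and we ask how much insensitivity remains for its fluctuations in time.

A long series of queues is a natural test. With exponential workloads the departure times are last-passage times. In equilibrium their fluctuations along a characteristic, after $n$ stations, are of order $n^{1/3}$ (Bal\'azs, Cator and Sepp\"al\"ainen, 2006) and have the limit law of Baik and Rains (2000); see Ferrari and Spohn (2006) and Baik, Ferrari and P\'ech\'e (2010). This is the behaviour of the Kardar--Parisi--Zhang class. For first-in-first-out queues with general workloads there are limit theorems when one of the numbers of stations and individuals is much smaller than the other (Glynn and Whitt, 1991, Bodineau and Martin, 2005). The exponent $1/3$ is also known for certain monotone zero-range processes (Bal\'azs, Komj\'athy and Sepp\"al\"ainen, 2012). Symmetric queues with general workloads have neither the exact formulae nor the monotonicity used in these works.

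We prove that a stationary series of symmetric queues has the same limiting fluctuations as the exponential series, with the same constants (Theorem~\ref{thm:main}). The disciplines may vary arbitrarily along the series. The workload distributions may vary within a finite family, and need only have densities, unit means and finite variances. Some condition on the tails is necessary: for the last-in-first-out preemptive resume discipline the conclusion fails when the tail index is below $4/3$ (Theorem~\ref{thm:heavy}). We do not settle the intermediate tails, nor do we treat lattice workloads or non-stationary initial states.

Zachary's argument compares two distributions of residual workloads: one in which all are stationary, and one in which a single individual has a fresh workload. We show that the whole difference between a symmetric queue and an exponential queue can be written in terms of this comparison. It is then bounded by the information which the queue loses about its input. The bound makes the law of a long series a bounded analytic function of an interpolation parameter, and the Taylor coefficients of this function are shown to be negligible using estimates for exponential queues. A second bound controls the truncation of the workloads, uniformly in the number of stations. Approximation in distribution gives no such uniformity.

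Comparison with a solvable process through Dirichlet forms was used for exclusion processes by Sethuraman (2003), Quastel and Valk\'o (2007) and Quastel and Sarkar (2023), and our approach is indebted to theirs. The random walk bound in Lemma~\ref{lem:root} follows Bal\'azs, Busani and Sepp\"al\"ainen (2020).

Section~\ref{sec:series} gives the results for queues in series. Section~\ref{sec:single} treats a single queue, Section~\ref{sec:exp} exponential queues, and Section~\ref{sec:proof} completes the proof of the limit theorem. In Section~\ref{sec:multi} the single-queue argument is applied to multi-class networks.

\section{Queues in series}\label{sec:series}

In a \emph{symmetric queue} the $q$ individuals present occupy positions $1,\dots,q$. The workload in position $l$ is reduced at rate $\gamma(l,q)$, where $\sum_l\gamma(l,q)=1$. An arrival which brings the number present to $q$ is inserted in position $l$ with probability $\gamma(l,q)$. Processor sharing is the case $\gamma(l,q)=1/q$, and last-in-first-out preemptive resume the case $\gamma(q,q)=1$. Workloads are independent with a distribution $\mu$, which is always assumed to have a density $\zeta$ and mean $1$. We call $\mu$ \emph{admissible} if its variance is also finite. Put $\bar\mu(du)=\mu(u,\infty)\,du$.

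Fix $0<\rho<1$. With Poisson input of rate $\rho$ the stationary queue has the following properties (Kelly, 1979, Section~3.3; for general workloads see also Barbour, 1976, and Zachary, 2007).
\begin{itemize}
\item[(A)] There are $q$ individuals present with probability $(1-\rho)\rho^q$. Given $q$, their pairs of attained and residual workloads are independent with density $\zeta(u+u')$. This state, the earlier departure times and the later arrival times are independent.
\item[(B)] The queue reversed in time is the same queue, with attained and residual workloads interchanged.
\end{itemize}
Property (B) can also be seen directly. Describe a busy period of length $t$ with $j$ individuals by its inter-event times and the positions involved. Its density is $\rho^{j-1}e^{-\rho t}$, times a factor $\gamma(l,q)$ for each arrival and each departure, times a factor $\zeta$ for each workload. This is unchanged by reversal.

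Let $\Omega$ be the set of strictly increasing sequences $a=(a_k)_{k\in\mathbb Z}$ with $a_k/k\to1/\rho$ as $|k|\to\infty$. A queue with arrival times $a\in\Omega$ has almost surely finite busy periods. Its departure times, in increasing order, form $d\in\Omega$, labelled so that each busy period has the same labels in $d$ as in $a$. Thus labels count departures and are not attached to individuals.

Let $a^{(0)}_0=0$, and let the gaps of $a^{(0)}$ be independent and exponential with rate $\rho$. Pass this sequence through independent symmetric queues in series, and let $a^{(N)}$ be the output of the $N$th. Put $v=\rho^2/(1-\rho)^2$ and, for $t\ge0$ and $x\in\mathbb R$,
\[
H_n(t,x)=n^{-1/3}\Bigl(a^{(N)}_k-\frac k\rho-\frac N{1-\rho}\Bigr),
\qquad N=\lfloor tn\rfloor,\quad k=\lfloor vN+xn^{2/3}\rfloor .
\]
Write $H^0_n$ for this field when all workloads are exponential. Its law does not depend on the disciplines.

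\begin{theorem}\label{thm:main}
Suppose that the workload distributions at the stations belong to a fixed finite set of admissible distributions, the symmetric disciplines being arbitrary. Then, for any points $(t_i,x_i)$, $1\le i\le r$, and any bounded continuous $\chi$,
\begin{equation}\label{eq:main}
\E\chi\bigl((H_n(t_i,x_i))_{i\le r}\bigr)-\E\chi\bigl((H^0_n(t_i,x_i))_{i\le r}\bigr)\to0
\qquad\text{as }n\to\infty.
\end{equation}
In particular $\rho^{1/3}(1-\rho)H_n(1,0)$ converges in law to the Baik--Rains distribution $F_0$.
\end{theorem}

The last assertion follows from \eqref{eq:main} and the same assertion for $H_n^0$ (Ferrari and Spohn, 2006, Baik, Ferrari and P\'ech\'e, 2010). That result, stationarity in the label and the central limit theorem also show that each $H_n^0(t,x)$ is tight.

\begin{rem}
The theorem includes uniform, lognormal and Weibull workloads, and Pareto workloads of any index above $2$. In the last case single workloads near the characteristic may be far larger than $n^{1/3}$.
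\end{rem}

Properties (A) and (B) need only a finite mean. This is not so for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:heavy}
Suppose that every station is last-in-first-out preemptive resume, with a common $\mu$ satisfying $\liminf_{u\to\infty}u^\alpha\mu(u,\infty)>0$ for some $\alpha<4/3$. Then $|H_n(1,0)|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Put $T=2n/(1-\rho)^2$ and $k=\lfloor vn\rfloor$. Just before time $0$ the stations are independent and distributed as in (A). At each station call \emph{frozen} the highest individual with residual workload above $T$, if there is one, and all those below it. Let $B$ and $A$ be the numbers of frozen and other individuals at the first $n$ stations. Since the stack heights are geometric, $B$ is independent of the unfrozen parts of the stacks. Frozen individuals affect no departure before time $T$. Hence $B$ is independent of $A$ and $(D(t))_{t\le T}$ jointly, where $D(t)$ counts the departures from station $n$ in $(0,t]$.

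Let $(t_1,t_2]\subset(0,T]$ have length $O(n^{1/3})$. It contains $a^{(n)}_k$ exactly when $D(t_1)<k+1+A+B\le D(t_2)$. The gaps of $a^{(n)}$ are independent exponentials, so on this event $D(t_2)-D(t_1)\le Cn^{1/3}$, except with probability $o(1)$. Finally $B$ is a sum of $n$ independent variables, each nonzero with probability of order $\bar\mu(T,\infty)\ge cn^{1-\alpha}$. The Kolmogorov--Rogozin inequality gives $\max_j\PP(B=j)\le Cn^{\alpha/2-1}=o(n^{-1/3})$. Thus $\PP(t_1<a_k^{(n)}\le t_2)\to0$.
\end{proof}

\section{A single queue}\label{sec:single}

Let $m$ be the $\sigma$-finite measure on $\Omega$ obtained by shifting $a^{(0)}$ in time by an amount distributed according to Lebesgue measure. Equivalently, $m$ gives weight $1/\rho$ to each increasing labelling of a Poisson process. Write $\M$ for integration with respect to $m$ and the randomness in the queues. For quantities unchanged by time shifts we discard the Lebesgue factor and write $\PP$ and $\E$.

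A queue defines an operator $K'g(a)=\E[g(d)\mid a]$. By (B) it preserves $m$, so is a contraction of $L^2(m)$, and its adjoint is $JK'J$, where $J$ is the reflection $(a_k)\mapsto(-a_{-k})$. We reserve $K$ for the exponential queue, and put
\[
\cE(g)=\|g\|^2-\|Kg\|^2,\qquad \cE^*(f)=\|f\|^2-\|K^*f\|^2 .
\]
Define $\cE'$ and $\cE'^*$ similarly from $K'$. Thus $\cE'(g)=\M(g(d)-K'g(a))^2$. Since $0\le K^*K\le1$, and likewise for $K'$,
\begin{equation}\label{eq:defect}
\cE^*(Kg)\le\cE(g),\qquad \cE'^*(K'g)\le\cE'(g).
\end{equation}
Let $\cC$ be the smooth compactly supported functions of finitely many coordinates. Let $\cB$ be the bounded functions with $\sup_a\int|g(a+t)|\,dt<\infty$. Then $\cC\subset\cB\subset L^2(m)$, the class $\cC$ is dense, and $\cB$ is preserved by the queue operators and their adjoints.

\begin{theorem}\label{thm:single}
Let $\mu$ be admissible. There is $C$ such that, for every discipline and all $f,g\in L^2(m)$,
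\begin{equation}\label{eq:sector}
|\ip f{(K'-K)g}|^2\le C\cE^*(f)\cE(g),\qquad C^{-1}\cE\le\cE'\le C\cE .
\end{equation}
Further, for each $\eps>0$ there is an admissible $\mu''$ of bounded support with the following property. For every discipline, the corresponding operator $K''$ satisfies \eqref{eq:sector} with the same $C$, and
\begin{equation}\label{eq:trunc}
|\ip f{(K'-K'')g}|^2\le\eps\,\cE^*(f)\cE(g).
\end{equation}
\end{theorem}

The assumptions on $\mu$ enter mainly through the following lemma.

\begin{lemma}\label{lem:metric}
Let $\mu$ be admissible. There are $u_0<u_1$ and $C$ with the following property. Let $\bar\nu\le\nu$ be measurable $[0,\infty]$-valued pseudometrics on $(0,\infty)$ with $\nu(u+x,u'+x)\le\nu(u,u')$ for $x\ge0$. Put
\[
b^2=\iint\nu^2\,d\mu\,d\mu+\int_0^{u_1}\!dx\iint_{u,u'>x}\bar\nu(u-x,u'-x)^2\mu(du)\mu(du').
\]
Then $\nu(u,u')\le Cb(1+|u-u'|)$ for $u,u'\ge u_0$, and $\iint\bar\nu\,d\mu\,d\bar\mu\le Cb$.
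\end{lemma}

\begin{proof}
Choose $c,\eta>0$ and sets $A\subset(0,u_0]$ and $A'\subset[u_0+\eta,u_1]$ on which $\zeta\ge c$. By continuity of translation in $L^1$, we may arrange that $A\cap(A-x)$ and $A'\cap(A'-x)$ have Lebesgue measure at least $c$ for $0\le x\le\eta$.

If $u\ge u_0$ and $u'\in A\cap(A-x)$, then $\nu(u,u+x)\le\nu(u',u'+x)$. Hence $\int_0^\eta\nu(u,u+x)^2dx\le b^2/c^3$. For $u_0\le u\le u'\le u+\eta/2$, averaging the triangle inequality over a third point in $[u',u'+\eta/2]$ gives $\nu(u,u')\le Cb$. The first assertion follows. Averaging over a third point in $A'$ then gives $\int\nu(u,u_0)\mu(du)\le Cb$.

If $u,u'\le u_0+\eta$ and $|u-u'|\le\eta$, then $\int_0^{u_1}\zeta(u+x)\zeta(u'+x)\,dx\ge c^3$. So the Lebesgue integral of $\bar\nu^2$ over such pairs is at most $b^2/c^3$. Chaining through intervals of length $\eta/2$ gives $\int_0^{u_0}\bar\nu(u,u_0)\,du\le Cb$. Since $\bar\mu$ has density at most $1$ and finite mean, $\int\bar\nu(u,u_0)\bar\mu(du)\le Cb$. This proves the second assertion.
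\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
It is enough to consider $f,g\in\cB$.

\emph{Tagged states.} A tagged state $\xi$ specifies a time $t$, the labelled earlier departure times, the labelled later arrival times, the position of one tagged individual, and the attained and residual workloads of all the others present. Let $\Lambda$ be the measure on tagged states obtained from $\M$ by integrating over $t$ and tagging position $l$ with weight $\gamma(l,q)$.

If $k$ is the label of the next departure, then $c_k\le t\le d_k$, where $c_k=a_k\vee d_{k-1}$. The first three items of $\xi$ are equivalent to $k$ and the sequence $y=y^{k,t}$ given by
\[
y_j=d_j\quad(j<k),\qquad y_j=a_j\vee t\quad(j\ge k).
\]
The image of $\Lambda$ on the pairs $(k,y)$ is $\lambda=(\lambda_k)$, where $\lambda_k=\M\int_{c_k}^{d_k}\I(y^{k,t}\in\cdot)\,dt$. By (A) and (B), $\lambda$ depends on neither $\mu$ nor $\gamma$. Since $\E(d_k-c_k)=1$, each $\lambda_k$ is a probability law with a Lebesgue time shift.

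Let $S_j$ be the workload of the arrival with label $j$. Let $\xi_j^x$ be the state, with this individual tagged, when it would first have received service $x$ had its workload been infinite. This state is independent of $S_j$. We claim that
\begin{equation}\label{eq:inv}
\textstyle\sum_j\M(\xi^x_j\in\cdot)=\Lambda\qquad\text{for all }x\ge0 .
\end{equation}
For $x=0$ this follows from (A), the Poisson input and the symmetric insertion rule. Next, by (A), the attained workload of the individual tagged in the definition of $\Lambda$ is independent of $\xi$ and has law $\bar\mu$. Changing variable from time to attained workload gives \eqref{eq:inv} for almost every $x$ with $\mu(x,\infty)>0$. Finally $\xi_j^x$ is a Markov process in $x$, so the set of $x$ satisfying \eqref{eq:inv} is closed under addition. The claim follows. By (B), the state just before a departure also has law $\Lambda$, so $y^{k,d_k}$ has law $\lambda_k$.

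\emph{Dependence on one residual workload.} Let $\Phi_u(\xi)$ be the expectation of $g(d)$ when the queue is run on from $\xi$, the tagged individual having residual workload $u$. Let $\bar\Phi_u$ be its conditional mean given $(k,y)$, and put
\[
\nu(u,u')=\|\Phi_u-\Phi_{u'}\|_{L^2(\Lambda)},\qquad
\bar\nu(u,u')=\|\bar\Phi_u-\bar\Phi_{u'}\|_{L^2(\lambda)} .
\]
By \eqref{eq:inv}, $\Phi_{u+x}$ is obtained from $\Phi_u$ by a Markov operator preserving $\Lambda$. Hence $\nu(u+x,u'+x)\le\nu(u,u')$.

Fix $x\ge0$. Let $\beta(k,y,u)\in L^2(\lambda\times\mu)$ vanish for $u\le x$ and for all but finitely many $k$, and have $\mu$-mean zero in $u$. The variables $X_j=\beta(\xi_j^x,S_j)$ are orthogonal to functions of $a$. They are also mutually orthogonal. Indeed, if $j$ attains $x$ no later than $j'$, then this event, $X_j$ and $\xi_{j'}^x$ are unaffected by the value of $S_{j'}\in(x,\infty)$. Therefore
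\[
\iint\beta\,\bar\Phi_{u-x}\,d\lambda\,\mu(du)=\M\Bigl[(g(d)-K'g(a))\sum_jX_j\Bigr]\le\cE'(g)^{1/2}\|\beta\|.
\]
By duality, $\iint_{u,u'>x}\bar\nu(u-x,u'-x)^2\mu(du)\mu(du')\le2\cE'(g)$. When $x=0$ we may let $\beta$ depend on all of $\xi$, and obtain the same bound for $\nu$. Thus Lemma~\ref{lem:metric} applies with $b^2\le C\cE'(g)$.

Define $\Phi^*_u$ and $\bar\Phi^*_u$ in the same way from $f(a)$, by running the queue backwards with the tagged individual having attained workload $u$. By (B) and Lemma~\ref{lem:metric},
\begin{equation}\label{eq:z}
z=\int\bar\Phi^*_u\,(\mu-\bar\mu)(du)\qquad\text{satisfies}\qquad\|z\|^2_{L^2(\lambda)}\le C\cE'^*(f).
\end{equation}

\emph{Comparison with the exponential queue.} Given $(k,y)$ and independent unit exponentials $\sigma_j$, put $D_j=y_j$ for $j<k$ and $D_j=(y_j\vee D_{j-1})+\sigma_j$ for $j\ge k$. Define $D^0$ in the same way with $\sigma_k$ replaced by $0$. Averaging over the $\sigma_j$, put
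\[
U_k(y)=\E g(D^0),\qquad V_k(y)=\E g(D),\qquad w_k=U_k-V_k .
\]
For fixed $a$ and $(d_j)_{j<k}$, the formula for $y^{k,t}$ makes sense for all $t\ge c_k$, and $V_k(y^{k,t})=\int_0^\infty e^{-x}U_k(y^{k,t+x})\,dx$. So $V_k(y^{k,t})$ has derivative $-w_k(y^{k,t})$. Writing $Y_k=U_k(y^{k,d_k})$, we also have $V_k(y^{k,c_k})=Y_{k-1}$. Hence, on every path of any of our queues,
\begin{equation}\label{eq:path}
Y_k-Y_{k-1}=w_k(y^{k,d_k})-\int_{c_k}^{d_k}w_k(y^{k,t})\,dt .
\end{equation}
For the exponential queue, realised as first-in-first-out, $(Y_k)$ is a martingale. Its $L^2$ limits at $-\infty$ and $+\infty$ are $Kg(a)$ and $g(d)$, and \eqref{eq:path} is a compensated jump. Thus
\begin{equation}\label{eq:w}
\|w\|^2_{L^2(\lambda)}=\cE(g).
\end{equation}
The same limits hold for the general queue. To see this, take $\chi\in\cC$. Then $\chi(y^{k,d_k})$ tends in $L^2$ to $\chi(a)$ as $k\to-\infty$ and to $\chi(d)$ as $k\to\infty$, while $\|Y_k-\chi(y^{k,d_k})\|$ does not depend on the queue. Now let $\chi$ approximate $Kg$, respectively $g$.

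Multiply \eqref{eq:path} by $f(a)$, integrate and sum. In the first term on the right the tagged individual has attained workload with law $\mu$, and in the second with law $\bar\mu$. With $\Delta=K'-K$ we obtain
\begin{equation}\label{eq:key}
\ip f{\Delta g}=\sum_k\int z_kw_k\,d\lambda_k .
\end{equation}
So $|\ip f{\Delta g}|^2\le C\cE'^*(f)\cE(g)$ and, by reflection, $|\ip f{\Delta g}|^2\le C\cE^*(f)\cE'(g)$. Using both bounds and \eqref{eq:defect},
\[
|\cE(g)-\cE'(g)|=|\ip{K'g+Kg}{\Delta g}|\le C(\cE(g)\cE'(g))^{1/2}.
\]
This proves \eqref{eq:sector}.

\emph{Truncation.} Let $S$ have law $\mu$, which we may suppose unbounded, and let $T$ be a large integer. Put $S''=S$ if $S\le T$, and $S''=S-\lfloor S\rfloor+Z$ otherwise. Here $Z$ is independent of $S$, takes at most two consecutive integer values, and has mean $\E[\lfloor S\rfloor\mid S>T]$. The law $\mu''$ of $S''$ is admissible with bounded support, $S-S''$ is an integer, and $\eps_T=\E[S^2+S''^2;S>T]\to0$ as $T\to\infty$. The mixtures $\mu_\theta=\theta\mu+(1-\theta)\mu''$ agree with $\mu$ on $[0,T]$ and have bounded variances. The constants above are therefore uniform in $\theta$ and large $T$.

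Let $f,g\in\cC$ and consider the queue $K_\theta$ with workloads $\mu_\theta$. Write $d^{j,u}$ for its output when $S_j$ is set equal to $u$, and put
\[
\Psi(u)=\sum_j\M\bigl[f(a)(g(d^{j,u})-g(d^{j,1}))\bigr].
\]
The $j$th integrand vanishes unless, with $S_j=u\vee1$, the label $j$ shares a busy period with a label on which $g$ depends. Since the variance is finite, the busy period containing such an individual has mean size at most $C(1+u)$. By stationarity in the label, the series converges absolutely and is $O(1+u)$. Changing workloads one at a time now gives
\[
\frac d{d\theta}\ip f{K_\theta g}=\E[\Psi(S)-\Psi(S'')].
\]
The passage to infinitely many labels is dominated by the busy periods of the queue with workloads $S\vee S''$, which is stable for large $T$.

The change of variable used for \eqref{eq:inv}, together with (B), shows that for almost every $u$ the conditional mean of $f(a)$ given $\xi_j^u$, under $\sum_j\M$, is $\Phi_u^*$. For such $u$,
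\[
\Psi(u+x)-\Psi(u+u_0)=\int\Phi_u^*\,(\Phi_x-\Phi_{u_0})\,d\Lambda .
\]
Subtract this identity for some $u\in[u_0,u_0+1]$ from that for $u+1$. Apply the first assertion of Lemma~\ref{lem:metric} to both $\Phi^*_{u+1}-\Phi_u^*$ and $\Phi_x-\Phi_{u_0}$. We find a number $c$ such that
\[
|\Psi(x+1)-\Psi(x)-c|\le Cx(\cE^*(f)\cE(g))^{1/2},\qquad x\ge2u_0+1 .
\]
Sum over the unit steps between $S$ and $S''$. The terms in $c$ cancel in expectation because $\E S=\E S''$. The derivative is thus at most $C\eps_T(\cE^*(f)\cE(g))^{1/2}$ in modulus, and \eqref{eq:trunc} follows.
\end{proof}

\section{Exponential queues}\label{sec:exp}

In this section all queues are exponential and first-in-first-out. Then
\[
a^{(N)}_k=\max_{j\le k}\bigl(a_j+T(j,k)\bigr),
\]
where $T(j,k)$ is the last-passage time from $(j,1)$ to $(k,N)$ in an array of independent unit exponentials. We call the almost surely unique maximiser the \emph{root} of $(k,N)$; the root of $(k,0)$ is $k$. For fixed $a$, let $P_N(a;j,k)$ be the probability that this root is $j$.

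From now on $n$ is large and $\delta>0$ is fixed. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the parameters which are not fixed. Let $h\ge n^\delta$ and $h^{20}\le N=O(n)$. Put $L_N=\lfloor h^{-4}N^{2/3}\rfloor$ and $\psi(l)=|l|^{1/2}\log(2+|l|)$. Say that $a$ is \emph{$h$-regular at $j$} if
\[
|a_{j+l}-a_j-l/\rho|\le h\psi(l)\qquad\text{for all }l .
\]
For Poisson input this fails with negligible probability. Let $W$ be an independent copy of $a^{(0)}$.

\begin{lemma}\label{lem:root}
Let $a$ be a fixed sequence, $h$-regular at $j$. The sum of $P_N(a;j,k)$ over all $k$ with $|k-j-\lfloor vN\rfloor|>hN^{2/3}$ is negligible. For every other $k$, up to a negligible error,
\[
P_N(a;j,k)\le h\,\PP(a_{j+l}-a_j\le W_l\text{ for }|l|\le L_N).
\]
\end{lemma}

\begin{proof}
Put $T_i=T(k+1-i,k)$. In the reversed array this is the passage time from $(1,1)$ to $(i,N)$. With $\tau_i=(\sqrt i+\sqrt N)^2$, Johansson (2000, Proposition~1.4) and Ledoux and Rider (2010, Theorem~2) give
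\[
\PP(|T_i-\tau_i|\ge\eps\tau_i)\le C\exp(-c\sqrt{iN}\,\eps^{3/2}),\qquad i\ge1,\quad0<\eps\le1 .
\]
We have $\tau_i=i/\rho+N/(1-\rho)-\Theta_i$, where $\Theta_i=(\rho^{-1}-1)(\sqrt i-\sqrt{vN})^2$.

Put $i_*=\lfloor vN\rfloor+1$. If $k+1-i$ is the root, and $a$ is $h$-regular there or at $k+1-i_*$, then
\[
T_i-T_{i_*}\ge(i-i_*)/\rho-h\psi(i-i_*).
\]
For $|i-i_*|>hN^{2/3}$ we have $h\psi(i-i_*)=o(\Theta_i)$. The inequality then forces $T_i\ge\tau_i+\Theta_i/3$ or $T_{i_*}\le\tau_{i_*}-\Theta_i/3$. Let $C'$ be large. For $i\le C'N$ each alternative has probability at most $Ce^{-ch}$. For $i>C'N$ the second is impossible and the first has probability at most $Ce^{-c\sqrt{iN}}$. Summing over $i$ proves the first assertion. It also shows that, for Poisson input, the root of $(k,N)$ is within $hN^{2/3}$ of $k-\lfloor vN\rfloor$ outside a negligible event, locally uniformly in $\rho$.

For the second assertion put $i_0=k+1-j$. If $j$ is the root then $a_{j+l}-a_j\le T_{i_0}-T_{i_0-l}$ for $|l|\le L_N$. Let $\rho_\pm=\rho\pm h^2N^{-1/3}$. Let $I^+$ be independent exponential gaps of rate $\rho_+$. Let $I^-$ be the departure gaps of a stationary first-in-first-out queue with service times $I^+$ and independent Poisson input of rate $\rho_-$. Fan and Sepp\"al\"ainen (2020, Section~5) prove that the joint law of $(I^+,I^-)$ is preserved when both sequences pass through a queue with the same independent unit exponential service times. By Burke's theorem the $I_i^-$ are independent with rate $\rho_-$. By construction $(I^-_i)_{i\le i_0}$ is independent of $(I^+_i)_{i>i_0}$.

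Feed these two inputs to the reversed array, and denote the output gaps by $\tilde I^\pm$. By the first part, outside a negligible event, every $(i,N)$ with $|i-i_0|\le L_N$ has root at most $1$ for the input $I^+$ and at least $1$ for $I^-$. Interchanging crossing paths then gives $\tilde I^+_i\le T_i-T_{i-1}\le\tilde I^-_i$ for $i_0-L_N<i\le i_0+L_N$. Thus $T_{i_0}-T_{i_0-l}$ is bounded above by a two-sided walk with independent exponential steps, of rate $\rho_-$ for $l>0$ and $\rho_+$ for $l<0$. Since $L_N(\rho_\pm-\rho)^2\le1$, the likelihood ratio of this walk to $W$ on $|l|\le L_N$ has bounded moments of every order. It therefore exceeds $h$ with negligible probability under either law.
\end{proof}

For a fixed sequence $a$ define
\[
p^\pm_k(a,N,H)=\max_{|j-k|\le h}\PP\bigl(\pm(a_{j+l}-a_j-W_l)\le H\text{ for }|l|\le L_N\bigr).
\]
Reflection interchanges $p^+$ and $p^-$. So a label influences later stations when the centred sequence $a_j-j/\rho$ has a peak there, and earlier stations, in reversed time, when it has a trough. The next lemma says that the two seldom coincide.

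\begin{lemma}\label{lem:cone}
Let $h^{20}\le s\le N^{1/2}$. For Poisson input $a$,
\[
\E\bigl[p_k^+(a,N,4h)^2\,p_k^-(a,s,4h)\bigr]\le h^{25}(Ns)^{-1}.
\]
\end{lemma}

\begin{proof}
At the cost of a factor $(2h+1)^2$, fix the two maximising labels. The expectation is then a probability concerning $a$ and three independent walks. By Koml\'os, Major and Tusn\'ady (1976), the centred walks are within $h$ of independent Brownian motions of equal variance on the relevant range, outside a negligible event. Moving their origins to $k$ adds an error at most $Ch$, again outside a negligible event. On each side of $k$, independently, we therefore require
\[
B\le(B^1\wedge B^2)+Ch\ \text{ on }[0,L_N/2],\qquad B\ge B^3-Ch\ \text{ on }[0,L_s/2].
\]
The exit time of planar Brownian motion from a wedge of angle $\alpha$ has finite moments of all orders below $\pi/(2\alpha)$ (Spitzer, 1958). The pair $(B^1-B,B-B^3)$ has correlation $-1/2$, so the quadrant corresponds to the angle $\pi/3$. By scaling, the constraints up to time $L_s/2$ have probability at most $C(h^2/L_s)^{3/2-\eps}$, for any fixed $\eps>0$.

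At that time all four motions are at most $hL_s^{1/2}$ in modulus, outside a negligible event. The pair $(B^1-B,B^2-B)$ has correlation $1/2$, giving the angle $2\pi/3$. So the remaining constraints have conditional probability at most $C(h^2L_s/L_N)^{3/4-\eps}$. The two sides together give $h^9(L_sL_N)^{-3/2}n^{O(\eps)}$, which is at most $h^{22}(Ns)^{-1}$ for small $\eps$.
\end{proof}

\begin{lemma}\label{lem:grad}
Put $\Pi_j(a)=\sum_kP_s(a;j,k)$ and $\partial_j=\partial/\partial a_j$. For $F\in\cC$, with the convention $0/0=0$,
\[
\sum_j\int\frac{(\partial_jK^{s+1}F)^2}{\Pi_j}\,dm\le\cE(F).
\]
\end{lemma}

\begin{proof}
Form $V_k$ and $w_k$ from $F$. We have $KF(a)=\E[V_k(y^{k,c_k})\mid a]$, in which $a_k$ enters only through $c_k$. Hence
\[
\partial_kKF(a)=-\E[w_k(y^{k,a_k})\I(d_{k-1}<a_k)\mid a].
\]
Here $y^{k,a_k}$ is the state just after an arrival to an empty queue. By \eqref{eq:inv} with $x=0$, and \eqref{eq:w}, $\sum_k\|\partial_kKF\|^2\le\cE(F)$. Next,
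\[
\partial_jK^{s+1}F(a)=\E\Bigl[\sum_k\I(j\text{ is the root of }(k,s))\,(\partial_kKF)(a^{(s)})\Bigm|a\Bigr].
\]
Apply the Cauchy--Schwarz inequality, divide by $\Pi_j$, sum over $j$ and integrate. The result follows because each $(k,s)$ has one root and $m$ is preserved.
\end{proof}

\section{Proof of the limit theorem}\label{sec:proof}

Fix $M$. A \emph{test function} is a function
\[
g(a)=\E\bigl[\chi(a^{(N_1)}_{k_1},\dots,a^{(N_r)}_{k_r})\bigm|a\bigr],\qquad r\le M,\quad0\le N_i\le Mn,
\]
where the queues are exponential. We require that $|\chi|\le1$, that $\chi$ is $Mn^{-1/3}$-Lipschitz in the maximum norm, and that $\chi$ vanishes unless its first argument lies in some interval of length $Mn^{1/3}$. The \emph{depth} of $g$ is $\min_iN_i$. We have $g\in\cB$ and $\|g\|^2\le Mn^{1/3}$. For $N\le Mn$, the function $K^Ng$ is a test function of depth at least $N$, with $2M$ in place of $M$.

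We shall prove that, for queues $K_i$ as in Theorem~\ref{thm:main},
\begin{equation}\label{eq:strong}
\|K_{N-1}\cdots K_0g-K^Ng\|=o(n^{1/6}),
\end{equation}
uniformly over $N\le Mn$, the test function $g$ and the choice of queues. Until the last step of the proof, \emph{the finitely many non-exponential workload distributions are assumed to have bounded support}. The lengths and sizes of busy periods then have exponential tails. Define
\[
\|G\|_-=\sup_F\frac{|\ip FG|}{(\cE^*(F)+\|F\|^2/n)^{1/2}} .
\]

\begin{lemma}\label{lem:local}
There is an absolute constant $\kappa$ such that the following holds for large $n$. Let $R$ and $s$ be integers with $R\ge n^\delta$ and $R^{60}\le s\le n^{1/4}$. Let $G$ be a test function and $Q$ a product of at most $R$ of the operators $K,K_i$. Then
\begin{equation}\label{eq:crude}
\cE(QG)\le R^\kappa n^{-1/3}.
\end{equation}
If $G$ has depth at least $N\ge n^{1/2}$, and $\Delta=K_i-K$ for some $i$, then also
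\begin{equation}\label{eq:gain}
\|K^{s+1}\Delta QG\|_-^2\le R^\kappa(snN)^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Put $h=R^3$, form $w$ from $QG$, and write $[w_k](y)^2=\int w_k(y+t)^2dt$. Thus $\|w_k\|^2=\E[w_k]^2$.

\emph{The size of $w$.} Take $y$ with law $\lambda_k$. Pass $D$ and $D^0$ through the queues of $Q$, using the same workloads and insertion variables for the same arrival labels. Call the outputs $e$ and $e^0$, and feed both to the same exponential array in the definition of $G$. The sequence $D^0$ has law $m$, while $D$ is the output of an exponential queue biased by its $k$th service time. An event which is negligible for a stationary series is therefore negligible for both.

Suppose that two inputs to a queue agree outside an interval of labels. The outputs agree before the busy period containing the label preceding this interval. Beyond the interval the total workloads obey the same monotone recursion, so the outputs agree once the larger workload has vanished. Each queue thus extends the interval by at most one busy period on each side.

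Consider first $k$ at distance $l\ge n^2$ from the set $\{k_i\}$. For the discrepancy to reach some $k_i$ within $O(n)$ queues, some busy period meeting the labels within $l$ of $k$ must have at least $c\sqrt l$ members. These $k$ together contribute a negligible amount to $\|w\|^2$.

There remain $O(n^2)$ values of $k$. Outside a negligible event, every busy period used in constructing $e$ or $e^0$ which meets the labels within $n$ of $k$ has length and size at most $R$. Then $e$ and $e^0$ agree at labels further than $h$ from $k$, and lie within $h$ of $y$ at labels within $n$ of $k$. We may also suppose that both are $h$-regular at each label within $h$ of $k$. Let $\eps_k(y)$ be the conditional probability of the exceptional event.

Let $A_k$ be the event that some $(k_i,N_i)$ has its root within $h$ of $k$, for $e$ or for $e^0$. Outside the exceptional event the two sets of arguments of $\chi$ differ by at most $2h\I(A_k)$. By Minkowski's inequality,
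\begin{equation}\label{eq:wbound}
[w_k](y)\le Chn^{-1/6}\PP(A_k\mid y)+Cn^{1/6}\eps_k(y).
\end{equation}
Each $(k_i,N_i)$ has one root, and the bias in the law of $e$ is at most $R$ outside a negligible event. Hence $\sum_k\PP(A_k)\le ChR$ over these $k$, and \eqref{eq:crude} follows from \eqref{eq:w}.

Now let $G$ have depth at least $N$. Apply Lemma~\ref{lem:root} to $e$ and $e^0$ in \eqref{eq:wbound}, and separate the $(k,y)$ for which the error terms exceed the main term. This gives $w=w'+w''$, where $\|w''\|$ is negligible and
\begin{equation}\label{eq:wprime}
[w'_k](y)\le Ch^3n^{-1/6}\sum_i\I\bigl(|k_i-k-vN_i|\le2hN_i^{2/3}\bigr)\,p^+_k(y,N_i,2h).
\end{equation}

\emph{The size of $z$.} Take $F\in\cC$ and $f=(K^*)^{s+1}F$. By \eqref{eq:key},
\[
\ip F{K^{s+1}\Delta QG}=\sum_k\int z_kw_k\,d\lambda_k .
\]
By \eqref{eq:z}, $w''$ contributes a negligible multiple of $\|F\|$. We have $z_k(y)=\E[f(a)-f(a')\mid y]$, where $a$ and $a'$ come from two backward runs which differ only in the attained workload of the tagged individual. This has law $\mu$ for $a$ and $\bar\mu$ for $a'$. The law of $a$ is $m$. That of $a'$ has density $\varrho=\E[d_k-c_k\mid a]$ with respect to $m$, and $\varrho$ has bounded moments of every order.

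Let $I_k=\{j:|j-k|\le R\}$. Let $\Gamma_k$ be the event that $a$ and $a'$ agree outside $I_k$, lie within $R$ of $y$ at labels within $n$ of $k$, and are $R$-regular at $k$, and that $\varrho(a')\le R$. This event is unchanged by time shifts and has negligible complement. By the Cauchy--Schwarz inequality, the complement contributes at most
\[
2\|F\|\sum_k\E\bigl[[w_k']^2(1+\varrho(a'));\Gamma_k^c\bigr]^{1/2},
\]
which is again a negligible multiple of $\|F\|$.

Under $m$, given the coordinates outside $I_k$, those inside are uniform on a simplex. Let $\bar f_k$ be the mean of $f$ on this simplex, and $\bar a$ its centre. Let $\Omega_k$ be the union of the simplices which contain a sequence that is $R$-regular at $k$. Each of these has diameter at most $h$, and all its points are $h$-regular at every $j\in I_k$. By Lemma~\ref{lem:root}, the reflected versions of the $\Pi_j$, $j\in I_k$, are bounded on the whole simplex by
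\[
\omega_k=3h^2s^{2/3}p_k^-(\bar a,s,2h)+n^{-10}.
\]
The Poincar\'e constant of a convex set is at most its squared diameter (see Bebendorf, 2003). Together with the reflected form of Lemma~\ref{lem:grad}, this gives
\[
\sum_k\int_{\Omega_k}\frac{(f-\bar f_k)^2}{\omega_k}\,dm\le h^3\cE^*(F).
\]
On $\Gamma_k$ the sequences $a$ and $a'$ lie in the same simplex, so $f(a)-f(a')=(f-\bar f_k)(a)-(f-\bar f_k)(a')$. By the Cauchy--Schwarz inequality, the square of the remaining contribution is at most
\[
Ch^4\cE^*(F)\sum_k\E\bigl[[w_k']^2\omega_k;\Gamma_k\bigr].
\]
On $\Gamma_k$ we may replace $y$ in \eqref{eq:wprime}, and $\bar a$ in $\omega_k$, by $a$, on increasing $2h$ to $4h$. Lemma~\ref{lem:cone} then bounds the last sum by an absolute power of $h$ times
\[
n^{-1/3}\sum_iN_i^{2/3}s^{2/3}(N_is)^{-1}\le M(snN)^{-1/3}.
\]
This proves \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:strong}]
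Put $\Delta_i=K_i-K$. For complex $\theta$ define $G_0(\theta)=g$ and $G_{N+1}(\theta)=(K+\theta\Delta_N)G_N(\theta)$.

\emph{Analyticity.} Let $\alpha\in[0,1]$. By convexity and \eqref{eq:sector}, $\|(K+\alpha\Delta_i)G\|^2\le\|G\|^2-c\cE(G)$. By \eqref{eq:sector} and \eqref{eq:defect}, both $\|\Delta_iG\|^2$ and $|\ip{KG}{\Delta_iG}|$ are at most $C\cE(G)$. These bounds extend to complex $G$. Hence, for $|\theta-\alpha|\le1$,
\[
\|(K+\theta\Delta_i)G\|^2\le\|G\|^2-(c-C|\theta-\alpha|)\cE(G).
\]
So the functions $n^{-1/6}(G_N(\theta)-K^Ng)$ are analytic and uniformly bounded on a fixed connected neighbourhood of $[0,1]$. Let $G_N^r$ be the coefficient of $\theta^r$ in $G_N(\theta)$. It suffices to show that, for each fixed $r\ge1$,
\begin{equation}\label{eq:coeff}
\max_{N\le Mn}\|G^r_N\|=o(n^{1/6}).
\end{equation}
Indeed, after taking inner products with arbitrary unit vectors, Montel's theorem gives subsequential limits, and by \eqref{eq:coeff} each limit vanishes identically.

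\emph{An energy estimate.} Suppose that $X_0=0$ and $X_{N+1}=KX_N+B_N$. By \eqref{eq:defect}, and since $\|B\|^2\le2\|B\|_-^2$,
\[
\|X_{N+1}\|^2\le(1+1/n)\|X_N\|^2-\tfrac12\cE(X_N)+4\|B_N\|_-^2 .
\]
With $N$ ranging up to $Mn$, it follows that
\begin{equation}\label{eq:energy}
\max_N\|X_N\|^2+\sum_N\cE(X_N)\le C\sum_N\|B_N\|_-^2 .
\end{equation}

\emph{The coefficients.} We have $G^r_{N+1}=KG^r_N+\Delta_NG_N^{r-1}$. Fix an integer $A>\max(60,3\kappa+6)$. Put $s_0=\lceil n^\delta\rceil$, $R_r=s_{r-1}^2$ and $s_r=R_r^A$. Choose $\delta$ so small that $s_r\le n^{1/10}$ for the finitely many $r$ concerned. Define
\[
Z^0_N=\I(N\ge n^{1/2})K^Ng,\qquad
Z^r_N=\sum_{i=0}^{s_r}K^i\Delta_{N-1-i}Z^{r-1}_{N-1-i},
\]
terms with negative indices being zero. Expand each $\Delta_i$ as $K_i-K$. Then $Z_N^{r-1}$ is a sum of at most $R_r$ terms $\pm QK^{N'}g$, where $Q$ has at most $R_r$ factors and $N'\ge\max(n^{1/2},N/2)$. Lemma~\ref{lem:local} and \eqref{eq:sector} give
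\begin{gather}
\|Z_N^r\|^2\le Cs_r^2R_r^{\kappa+2}n^{-1/3}=o(n^{1/3}),\label{eq:Z}\\
\sum_N\|K^{s_r+1}\Delta_NZ_N^{r-1}\|_-^2\le CR_r^{\kappa+2}s_r^{-1/3}n^{1/3}=o(n^{1/3}).\label{eq:rest}
\end{gather}
For $r\ge1$ the difference $X^r_N=G_N^r-Z_N^r$ vanishes at $N=0$ and satisfies
\[
X^r_{N+1}=KX_N^r+\Delta_NX_N^{r-1}+K^{s_r+1}\Delta_{N-s_r-1}Z^{r-1}_{N-s_r-1}.
\]
By \eqref{eq:crude}, $\sum_N\cE(X_N^0)\le Cn^{1/2}R_1^\kappa n^{-1/3}=o(n^{1/3})$. By \eqref{eq:sector}, $\|\Delta_NX\|_-^2\le C\cE(X)$. Induction on $r$, using \eqref{eq:energy} and \eqref{eq:rest}, now gives
\[
\max_N\|X_N^r\|^2+\sum_N\cE(X_N^r)=o(n^{1/3}),\qquad r\ge1 .
\]
With \eqref{eq:Z} this proves \eqref{eq:coeff}, and hence \eqref{eq:strong} for bounded workloads.

\emph{Finite variance.} For general admissible workloads, fix $\eps>0$ and take $K_i''$ from Theorem~\ref{thm:single}. For $f\in L^2(m)$ put $f_i=K_{i+1}^*\cdots K_{N-1}^*f$ and $g_i=K''_{i-1}\cdots K_0''g$. By \eqref{eq:sector}, its reflection, and telescoping, $\sum_i\cE^*(f_i)\le C\|f\|^2$ and $\sum_i\cE(g_i)\le C\|g\|^2$. Hence, by \eqref{eq:trunc},
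\[
\bigl|\ip f{(K_{N-1}\cdots K_0-K''_{N-1}\cdots K''_0)g}\bigr|
=\Bigl|\sum_i\ip{f_i}{(K_i-K_i'')g_i}\Bigr|\le C\eps^{1/2}\|f\|\,\|g\| .
\]
Here $C$ depends on neither $N$ nor $\eps$. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since the variables $H_n^0(t_i,x_i)$ are tight, it suffices to take $\chi=\prod_i\chi_i$, with each $\chi_i$ Lipschitz, compactly supported and bounded by $1$. Suppose that $t_1\le\dots\le t_r$. Let $\chi_0$ be a Lipschitz probability density supported on $[0,\eps]$. Up to an error $O(\eps)$, the first expectation in \eqref{eq:main} equals
\[
n^{-1/3}\M\Bigl[\chi_0(n^{-1/3}a_0)\prod_i\chi_i(H_n(t_i,x_i))\Bigr]
=n^{-1/3}\ip{g_0}{Q_1(g_1Q_2(g_2\cdots Q_rg_r))}.
\]
Here each $g_i$ is the corresponding function of one coordinate, and $Q_i$ is the product of the queue operators between consecutive levels. Use \eqref{eq:strong} to replace $Q_r,\dots,Q_1$ in turn by powers of $K$. At each stage the function acted on is a test function. Since $\|g_0\|=O(n^{1/6})$, each replacement changes the expression by $o(1)$. Letting $\eps\to0$ proves \eqref{eq:main}.
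\end{proof}

\section{Multi-class networks}\label{sec:multi}

Consider finally the processor-sharing networks of Zachary (2007, Section~3). There are finitely many classes $i\ge1$, the index $0$ denotes the outside, and $\mathbf n$ is the occupancy vector. External arrivals to class $j$ occur at rate $\phi_{0j}(\mathbf n)$. Each individual in class $i$ is served at rate $\phi_i(\mathbf n)/n_i$, where $\phi_i=\sum_{j\ge0}\phi_{ij}$ is positive exactly when $n_i>0$. On completing its workload, which has law $\mu^i$, it moves to $j$ with probability $\phi_{ij}(\mathbf n)/\phi_i(\mathbf n)$. The occupancy then becomes $T_i^j\mathbf n$. Suppose that a probability distribution $\pi$ satisfies, for all $\mathbf n$ and $i\ge0$,
\begin{equation}\label{eq:pb}
\pi(\mathbf n)\sum_j\phi_{ij}(\mathbf n)=\sum_j\pi(T_i^j\mathbf n)\phi_{ji}(T_i^j\mathbf n),
\end{equation}
and that the mean transition rate $\sum_{\mathbf n,i,j}\pi(\mathbf n)\phi_{ij}(\mathbf n)$ is finite. By Zachary's Theorem~2, the network is stationary when its occupancy has law $\pi$ and the residual workloads are conditionally independent with laws $\bar\mu^i$. Write $\Var$ for variance in this stationary network, and $\Var_0$ for variance when the workloads are exponential.

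\begin{theorem}\label{thm:multi}
Suppose that \eqref{eq:pb} holds, that the mean transition rate is finite, and that the $\mu^i$ belong to a finite set of admissible distributions. There is a constant $C$, depending only on this set, such that
\[
C^{-1}\Var_0Z\le\Var Z\le C\Var_0Z
\]
for every finite sum $Z=\sum_rf_r(\mathbf n(t_r))$ with bounded functions $f_r$.
\end{theorem}

\begin{proof}
Take the $t_r$ distinct. Let $U_t(\mathbf n)$ be the conditional mean of $\sum_{t_r>t}f_r(\mathbf n(t_r))$, given $\mathbf n(t)=\mathbf n$, in the exponential network. Put $w_{ij}(t,\mathbf n)=U_t(T_i^j\mathbf n)-U_t(\mathbf n)$. The martingale isometry gives
\[
\int\sum_{\mathbf n,i,j}\pi\phi_{ij}w_{ij}^2\,dt\le\Var_0Z .
\]
Let $N_{ij}$ count the transitions from $i$ to $j$. By the backward equation, on every path with finitely many transitions in bounded intervals,
\[
\sum_{t_{r'}>t_r}f_{r'}(\mathbf n(t_{r'}))-U_{t_r}(\mathbf n(t_r))=\sum_{i,j}\int_{t_r}^\infty w_{ij}(t,\mathbf n(t-))\,(dN_{ij}-\phi_{ij}\,dt).
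\]
Multiply by $f_r(\mathbf n(t_r))$, sum, and take expectations in the general network. The terms with $i=0$ vanish.

Comparing path densities as for (B), and using \eqref{eq:pb}, shows that the time reversal is a network of the same kind. It has the same $\pi$, $\phi_i$ and $\mu^i$, and rates $\pi(T_i^j\mathbf n)\phi_{ji}(T_i^j\mathbf n)/\pi(\mathbf n)$. Let $\bar\Phi^i_u(t,\mathbf n)$ be the mean of $\sum_{t_r<t}f_r(\mathbf n(t_r))$ when this reversed network is run from $\mathbf n$ at time $t$, with one individual of class $i$ having residual workload $u$ and the others stationary residual workloads. As in \eqref{eq:key}, we obtain
\begin{equation}\label{eq:net}
\Var Z-\Var_0Z=2\int\sum_{\mathbf n}\sum_{i\ge1}\sum_{j}\pi\phi_{ij}w_{ij}z_i\,dt,
\qquad z_i=\int\bar\Phi^i_u\,(\mu^i-\bar\mu^i)(du).
\end{equation}

We bound $z_i$ as in Section~\ref{sec:single}, working in the reversed network. A tagged state for class $i$ consists of $t$, $\mathbf n$ and the residual workloads of the other individuals. Give $(t,\mathbf n)$ the weight $\pi(\mathbf n)\phi_i(\mathbf n)\,dt$, and those workloads their stationary laws. The case $x=0$ of \eqref{eq:inv}, summed over visits to class $i$, is then partial balance, and the general case follows as before. The pseudometrics $\nu_i$ thus do not increase under translation; the part of $Z$ observed while two runs agree cancels in their difference.

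For each $x$, the variables $X_j$ belonging to all visits to all classes are orthogonal to one another and to constants. Each is also orthogonal to the part of $Z$ observed before its individual attains $x$. The duality argument therefore gives $\sum_ib_i^2\le C\Var Z$ for the quantities $b_i$ of Lemma~\ref{lem:metric}. That lemma yields $\int\sum_{\mathbf n,i}\pi\phi_iz_i^2\,dt\le C\Var Z$. By \eqref{eq:net},
\[
|\Var Z-\Var_0Z|\le C(\Var Z\,\Var_0Z)^{1/2},
\]
and the theorem follows.
\end{proof}

\begin{rem}
Finite variance is necessary in Theorem~\ref{thm:multi}. In the $M/GI/\infty$ queue the covariance of the occupancy at lag $t$ is proportional to $\bar\mu(t,\infty)$. This is summable over integer lags only when $\mu$ has finite variance.
\end{rem}

\section*{References}
\begingroup\small\parindent0pt

Baik, J., Ferrari, P.L. and P\'ech\'e, S. (2010). Limit process of stationary TASEP near the characteristic line. \emph{Comm. Pure Appl. Math.} \textbf{63}, 1017--1070.

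Baik, J. and Rains, E.M. (2000). Limiting distributions for a polynuclear growth model with external sources. \emph{J. Statist. Phys.} \textbf{100}, 523--541.

Bal\'azs, M., Busani, O. and Sepp\"al\"ainen, T. (2020). Non-existence of bi-infinite geodesics in the exponential corner growth model. \emph{Forum Math. Sigma} \textbf{8}, e46.

Bal\'azs, M., Cator, E. and Sepp\"al\"ainen, T. (2006). Cube root fluctuations for the corner growth model associated to the exclusion process. \emph{Electron. J. Probab.} \textbf{11}, 1094--1132.

Bal\'azs, M., Komj\'athy, J. and Sepp\"al\"ainen, T. (2012). Microscopic concavity and fluctuation bounds in a class of deposition processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{48}, 151--187.

Barbour, A.D. (1976). Networks of queues and the method of stages. \emph{Adv. Appl. Probab.} \textbf{8}, 584--591.

Bebendorf, M. (2003). A note on the Poincar\'e inequality for convex domains. \emph{Z. Anal. Anwendungen} \textbf{22}, 751--756.

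Bodineau, T. and Martin, J. (2005). A universality property for last-passage percolation paths close to the axis. \emph{Electron. Comm. Probab.} \textbf{10}, 105--112.

Bonald, T. and Prouti\`ere, A. (2002). Insensitivity in processor-sharing networks. \emph{Performance Evaluation} \textbf{49}, 193--209.

Fan, W.-T. and Sepp\"al\"ainen, T. (2020). Joint distribution of Busemann functions in the exactly solvable corner growth model. \emph{Probab. Math. Phys.} \textbf{1}, 55--100.

Ferrari, P.L. and Spohn, H. (2006). Scaling limit for the space-time covariance of the stationary totally asymmetric simple exclusion process. \emph{Comm. Math. Phys.} \textbf{265}, 1--44.

Glynn, P.W. and Whitt, W. (1991). Departures from many queues in series. \emph{Ann. Appl. Probab.} \textbf{1}, 546--572.

Johansson, K. (2000). Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} \textbf{209}, 437--476.

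Kelly, F.P. (1979). \emph{Reversibility and Stochastic Networks.} Wiley.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{34}, 33--58.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. \emph{Electron. J. Probab.} \textbf{15}, 1319--1343.

Quastel, J. and Sarkar, S. (2023). Convergence of exclusion processes and the KPZ equation to the KPZ fixed point. \emph{J. Amer. Math. Soc.} \textbf{36}, 251--289.

Quastel, J. and Valk\'o, B. (2007). $t^{1/3}$ superdiffusivity of finite-range asymmetric exclusion processes on $\mathbb Z$. \emph{Comm. Math. Phys.} \textbf{273}, 379--394.

Sethuraman, S. (2003). An equivalence of $H_{-1}$ norms for the simple exclusion process. \emph{Ann. Probab.} \textbf{31}, 35--62.

Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. \emph{Trans. Amer. Math. Soc.} \textbf{87}, 187--197.

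Zachary, S. (2007). A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.} \textbf{44}, 238--248.

\endgroup
\end{document}
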